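# Operator Inference on Large Stationary Flows Learns a Universal Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming algorithms allow Operator Inference (OpInf) to fit a quadratic reduced model to one trajectory with millions of unknowns. We ask which model results when the trajectory is statistically stationary and the domain is large. We prove that, up to an orthogonal change of coordinates and a vanishing relative error, it is a one-dimensional dispersive wave equation whose spatial variable is the training time. The equation depends on the flow only through its temporal autocovariance. Its quadratic term is nonzero even if the true dynamics are linear. It is Hamiltonian and conserves a positive definite energy even if the true dynamics are dissipative. For log-concave spectra, fine sampling and weak regularization, the training trajectory is an orbitally stable solitary wave of this equation, up to a controlled error. In a continuum limit of the coefficients, three elementary autocovariances give the Degasperis–Procesi, Benjamin–Bona–Mahony and regularized Benjamin–Ono equations.

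**Keywords:** model reduction, operator inference, stationary data, Hamiltonian systems, solitary waves

## 1. Introduction

A reduced model learned from data is usually judged by whether it follows the training data, stays bounded and keeps realistic statistics. To interpret such tests, one needs to know which of these properties come from the physics and which come from the regression. OpInf [1] compresses snapshots by proper orthogonal decomposition (POD) and fits polynomial operators by least squares, typically with Tikhonov regularization [2]. With sufficiently informative data it recovers the intrusive Galerkin operators [1,3].

These recovery results require a data matrix of full column rank, which large applications may lack. Koike, Mohan, Henry de Frahan, Bessac and Qian [4] introduced Streaming OpInf and applied it to a stationary channel flow with about $9.4\times10^6$ unknowns. They used 8,000 snapshots and 300 modes, so distinct quadratic features outnumber snapshots by more than five to one. To avoid a projection pass, they express the regression through the singular values and right singular vectors alone. Both are determined by the inner products between snapshots, which are spatial averages. In a large domain, these averages approach the temporal autocovariance.

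What dynamical system does OpInf build from so little information? Our answer has three parts.

1. We identify an explicit wave equation, show that it is Hamiltonian, and prove that all its solutions are bounded (Theorem 1).
2. We bound the distance from the learned operators and trajectories to those of this equation, uniformly over the underlying dynamics (Theorem 2). For a bounded field with $N$ independent patches and $K$ snapshots, the bound vanishes as $K\to\infty$ with $N\gg K\log K$.
3. We give a criterion for stability of the training trajectory in this equation and verify it for log-concave spectra. The constants do not depend on the reduced dimension (Theorem 3).

The closest earlier results concern the basis or linear models. Principal components of high-dimensional random walks and Ornstein–Uhlenbeck processes are nearly sinusoidal in time [5], as are those of many smooth signals [6]. The comparison of Toeplitz and circulant matrices used in [5] is classical [7], and we use it too. Chen, Tu and Rowley [8] showed that dynamic mode decomposition of mean-subtracted data reduces to a temporal Fourier transform. The bounds in [4] compare streaming operators with batch operators without describing either. To our knowledge, the nonlinear model learned in this regime has not been identified before. Its Hamiltonian structure arises without being imposed, in contrast to [9].

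Several tools are borrowed. The kernel form of polynomial regression is standard and is used to learn dynamics in [10]. Describing a state by its overlaps with stored patterns comes from associative memory [11], and travelling bumps produced by differentiated weights appear in [12]. The stability proof follows the energy–momentum method [13,14]. Log-concavity of a wave's Fourier transform was used for stability by Albert [15] and, in the periodic case, by Angulo Pava and Natali [16]. We need a quantitative spectral gap, which we obtain from the monotonicity behind Efron's theorem [17].

Section 2 fixes notation, Section 3 states the results, Section 4 works out examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Background

We recall the regression problem in Section 2.1 and introduce Fourier notation in Section 2.2.

### 2.1. The Operator Inference Problem

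Let $X\in\mathbb R^{n\times K}$ contain snapshots taken at unit time intervals. Let $V\Sigma W^\top$ be a rank-$r$ truncated singular value decomposition (SVD), and put $\hat X=\Sigma W^\top$. The reduced model is
$$\dot{\hat x}=\hat a_0+\hat A_1\hat x+\hat A_2(\hat x\otimes\hat x).$$
As in the reformulation of [4], its operators minimize
$$\|\hat X\Delta-\hat a_0\mathbf 1^\top-\hat A_1\hat X-\hat A_2(\hat X\odot\hat X)\|_F^2+\gamma_0\|\hat a_0\|_2^2+\gamma_1\|\hat A_1\|_F^2+\gamma_2\|\hat A_2\|_F^2. \tag{1}$$
Here $\odot$ is the columnwise Kronecker product and $\gamma_0,\gamma_1,\gamma_2>0$. We write $\rho=\gamma_2/\gamma_1$.

The matrix $\Delta\in\mathbb R^{K\times K}$ applies central differences of order two or four. At the two ends it applies fixed forward stencils and the corresponding backward stencils. Let $\Delta_0$ be the periodic central difference matrix. Then $\|\Delta\|_2$, $\|\Delta_0\|_2$ and $\|\Delta-\Delta_0\|_F$ are bounded independently of $K$.

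### 2.2. Fourier Notation

Frequency indices are taken modulo $K$, with representatives in $(-K/2,K/2]$. Set
$$\theta_j=2\pi j/K,\qquad f_j=K^{-1/2}(e^{ik\theta_j})_{k=1}^K,\qquad \tilde u_j=\sum_k u_ke^{-ik\theta_j}.$$
Then $\Delta_0f_j=-i\omega_jf_j$, where $\omega_j=\sin\theta_j$ for order two and $\omega_j=\sin\theta_j(4-\cos\theta_j)/3$ for order four. With the convention $\theta_0/\omega_0=1$, we have $1\le\theta_j/\omega_j\le3$ for $|j|<K/3$.

An *admissible spectrum* is a sequence $s_j=s_{-j}\ge0$ that vanishes for $|j|\ge K/3$. This is the two-thirds dealiasing rule [18]: each retained oscillation is sampled more than three times per period. We put
$$\mathcal B=\{j:s_j>0\},\qquad q_j=\frac1K\sum_l s_ls_{j-l}.$$
Let $Z_0$ be the real symmetric circulant matrix with eigenvalues $\sqrt{s_j}$. The entrywise product $Z_0^2\circ Z_0^2$ has eigenvalues $q_j$.

## 3. The Learned Model as a Wave Equation

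Section 3.1 derives the equation, and Section 3.2 shows that stationary data lead to it. Section 3.3 treats stability. Section 3.4 explains how to test for this regime.

### 3.1. Reformulation in Overlap Variables

Embed the reduced space isometrically in $\mathbb R^K$ by $z=W\hat x$. The reduced snapshots become the columns of $Z=W\Sigma W^\top$. The model becomes
$$\dot z=F(z):=a_0+A_1z+A_2(z\otimes z),$$
where $a_0=W\hat a_0$, $A_1=W\hat A_1W^\top$ and $A_2=W\hat A_2(W\otimes W)^\top$.

**Lemma 1 (Kernel form).** *With $R=(I+\gamma_0^{-1}\mathbf 1\mathbf 1^\top+\gamma_1^{-1}Z^2+\gamma_2^{-1}Z^2\circ Z^2)^{-1}$,*
$$a_0=\gamma_0^{-1}Z\Delta R\mathbf 1,\qquad A_1=\gamma_1^{-1}Z\Delta RZ,\qquad A_2=\gamma_2^{-1}Z\Delta R(Z\odot Z)^\top. \tag{2}$$

Given an admissible spectrum, define the *reference model* $F_0$, with operators $A_1^0,A_2^0$, by replacing $(Z,\Delta)$ with $(Z_0,\Delta_0)$ in Lemma 1. Circulant matrices commute and $\Delta_0\mathbf 1=0$. Hence the constant term vanishes and $\gamma_0$ drops out.

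The entries of $u=Z_0z$ are the overlaps of the current state with the reference snapshots. In these variables, the reference model on the range of $Z_0$ is
$$\frac{d\tilde u_j}{dt}=-i\omega_j\,m_j\,\widetilde{(\rho u+u^2)}_j,\qquad m_j=\frac{s_j}{\gamma_2+\rho s_j+q_j},\qquad j\in\mathcal B, \tag{3}$$
where $u^2$ is the entrywise square. Write $\tau$ for the training time and $M$ for the multiplier $m_j$. Then (3) is a Fourier–Galerkin discretization, with a central difference for $\partial_\tau$, of
$$u_t+\partial_\tau M(\rho u+u^2)=0. \tag{4}$$

**Theorem 1 (Conservation laws).** *For every admissible spectrum, (3) is Hamiltonian, preserves volume, and conserves*
$$H(u)=\sum_k\Big(\frac\rho2u_k^2+\frac13u_k^3\Big),\qquad Q(u)=\frac1{2K}\sum_{j\in\mathcal B}\frac{\theta_j}{\omega_jm_j}|\tilde u_j|^2 .$$
*If $\max_j s_j\le\Lambda$ and $b=1+\Lambda/\gamma_1+\Lambda^2/\gamma_2$, every solution is global and satisfies*
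$$(3b)^{-1}\|z(0)\|_2^2\le\|z(t)\|_2^2\le3b\,\|z(0)\|_2^2,\qquad t\in\mathbb R.$$

Sometimes (3) is exactly the OpInf model. Suppose $X^\top X$ is circulant, periodic differences are used, and the eigenvalues above the POD threshold form an admissible spectrum. Then $F=F_0$. A travelling wave sampled over one period has such a circulant Gram matrix, in any translation-invariant inner product.

### 3.2. Universality for Stationary Data

Let $z^k(t)$ solve the learned model from the snapshot $Ze_k$, and let $y^k(t)$ solve the reference model from $Z_0e_k$. Define
$$d_k(t_*)=\min\Big\{1,\ \sup_{0\le t\le t_*}\|z^k(t)-y^k(t)\|_2\Big\},$$
with $d_k(t_*)=1$ if $z^k$ blows up by time $t_*$. The next lemma holds for any SVD factors, including approximate ones from a streaming algorithm.

**Lemma 2 (Perturbation bound).** *Let $s$ be admissible, let $\|Z\|_2^2\le\Lambda$ and $\max_js_j\le\Lambda$, and put $\varepsilon_0=K^{-1/2}(1+\|Z-Z_0\|_F)$. Then, for $p=1,2$ and $t_*\ge0$,*
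$$\|A_p-A_p^0\|_F\le C\varepsilon_0\sqrt K,\qquad \|a_0\|_2\le\frac C{\sqrt K},\qquad \Big(\frac1K\sum_kd_k(t_*)^2\Big)^{1/2}\le Ce^{Ct_*}\varepsilon_0 .$$
*The constant $C$ depends only on $\Lambda,\gamma_1,\gamma_2$ and the stencils.*

We now describe stationary data, which need not be periodic.

**Assumption 1.** The sequence $(c_l)_{l\in\mathbb Z}$ is real and even, with $c_l=O(l^{-2})$ and $S(\theta)=\sum_lc_le^{-il\theta}\ge0$. The POD threshold $\lambda>0$ satisfies $S(0)>\lambda$, and $S(\theta)<\lambda$ for $2\pi/3\le|\theta|\le\pi$. Near each solution of $S=\lambda$, the function $S$ is $C^1$ with $S'\ne0$.

Let $T=(c_{j-k})_{j,k=1}^K$, and define the *stationarity defect*
$$\zeta=\|X^\top X-T\|_2 .$$
The associated admissible spectrum is $s_j=S(\theta_j)$ if $S(\theta_j)>\lambda$, and $s_j=0$ otherwise.

**Theorem 2 (Universality).** *Suppose Assumption 1 holds and $\zeta\le1$. Apply (1) to $X$, or to its mean-centered version, retaining all singular values with $\sigma^2>\lambda$. Put $\varepsilon=(\zeta+K^{-1/2})^{1/2}$. There is a constant $C$, depending only on $(c_l),\lambda,\gamma_1,\gamma_2$ and the stencils, such that for $K\ge C$ and $p=1,2$,*
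$$\frac{\|A_p-A_p^0\|_F}{\|A_p^0\|_F}\le C\varepsilon,\qquad \|A_p^0\|_F\ge\frac{\sqrt K}C,\qquad \|a_0\|_2\le\frac C{\sqrt K}. \tag{5}$$
*Moreover, for every $t_*\ge0$,*
$$\Big(\frac1K\sum_kd_k(t_*)^2\Big)^{1/2}\le Ce^{Ct_*}\varepsilon . \tag{6}$$

To see when $\zeta$ is small, write $X=n^{-1/2}[\xi_1,\dots,\xi_n]^\top$, where $\xi_i\in\mathbb R^K$ is the time series at grid point $i$. Suppose the field is centered, has finite variance, is stationary in time, and is homogeneous and ergodic in space. By the ergodic theorem, $\zeta\to0$ almost surely as the domain grows with $K$ fixed. The following bound also lets $K$ grow.

**Proposition 1 (Required domain size).** *Let each $\xi_i\in[-1,1]^K$ be a segment of a centered stationary sequence whose spectral density, normalized as $S$ above, is at most $\bar S$. Let $(c_l)$ be their average autocovariance. Suppose the series can be partitioned into classes, each consisting of at least $N$ mutually independent series. Then*
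$$\mathbb E\,\zeta\le\sqrt{\frac{2\bar SK\log(2K)}N}+\frac{K\log(2K)}{3N}.$$

If the record has a finite spatial range of dependence, the classes can be taken to be sublattices. Then $N$ is comparable to the number of independent patches.

Two consequences follow. First, flows with the same autocovariance give asymptotically the same model. Every $(c_l)$ in Assumption 1 is produced by uncoupled harmonic oscillators: the trajectory $x(t)=e^{i\theta t}\sqrt{S(\theta)/2\pi}$ in $L^2(-\pi,\pi)$ has Gram matrix $T$, and quadrature gives finite systems with arbitrarily small $\zeta$. Their Galerkin quadratic operator is zero. By (5), the learned one has norm of order $\sqrt K$ and agrees asymptotically with the one learned from any nonlinear flow with that autocovariance.

Second, the limiting model is conservative whatever the dissipation of the true system. Part of this conclusion holds exactly at finite $K$, including the effects of the ends of the record.

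**Proposition 2 (Reversibility).** *In Theorem 2, suppose $\zeta=0$, and let $J$ reverse the order of coordinates. Then $F(Jz)=-JF(z)$. If $r\ge1$, no time-$t$ map of the reduced model sends a closed ball centered at the origin into a strictly smaller concentric ball. In particular, no bounded set absorbs all bounded sets.*

### 3.3. Stability of the Training Trajectory

Let $\mathcal B=\{-L,\dots,L\}$ with $1\le L<K/3$, and let $\kappa=\max_{\mathcal B}s_j/\min_{\mathcal B}s_j$. Define $\phi$ by $\tilde\phi_j=s_j$. For real $\tau$, let $u^\tau$ be the shift of $u$ with coefficients $e^{-i\theta_j\tau}\tilde u_j$. The $k$th reference snapshot has overlap vector $\phi^k$ and squared norm $\phi_0=K^{-1}\sum_js_j$. The training trajectory is therefore a pulse moving at unit speed.

For $j,l\in\mathcal B$, define
$$\pi_j=\frac{s_jq_j}{\sum_ls_lq_l},\qquad P_{jl}=\frac{s_ls_{j-l}}{Kq_j},\qquad \psi_j=1+\frac{\rho s_j}{q_j},\qquad \delta_j=\frac{\theta_j}{\omega_j}\Big(\psi_j+\frac{\gamma_2}{q_j}\Big)-\psi_j\ge0 .$$
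The right side of (3) at $\phi$ equals $-i\theta_js_j\psi_j/(\psi_j+\delta_j)$. Thus $\delta=\max_j\delta_j$ measures how far $\phi^t$ is from solving (3). It is small when the sampling is fine and $\gamma_2\ll\min_{\mathcal B}q_j$.

The matrix $P$ is stochastic and self-adjoint on $L^2(\pi)$. The symmetry $l\leftrightarrow j-l$ gives $P\theta=\theta/2$. Let $\mu$ be its largest eigenvalue on the orthogonal complement of $1$ and $\theta$. Let $\chi$ be the standard deviation of $\psi$ under $\pi$, divided by its mean.

Distances are measured by
$$\|u\|_*^2=\sum_{j\in\mathcal B}\pi_j|\tilde u_j/s_j|^2,\qquad d(t)=\min_\tau\|u(t)-\phi^\tau\|_* .$$
By (C.1) below, $\|u\|_*^2$ is within a factor $2\kappa$ of $\|z\|_2^2/\phi_0$. So $d$ is a relative error in the reduced state.

**Theorem 3 (Orbital stability).**

*(a) Suppose $1-2\mu-\chi^2\ge\nu>0$. There is a constant $C_*$, depending only on $\kappa$ and $\nu$, such that every solution of (3) with $d(0)+\delta\le1/C_*$ satisfies*
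$$d(t)\le C_*\,(d(0)+\delta)\qquad\text{for all }t\in\mathbb R .$$

*(b) If $s_j^2\ge s_{j-1}s_{j+1}$ for $|j|<L$, then $1-2\mu\ge1/(160\kappa^8)$. If also $\rho\le\phi_0/(18\kappa^5)$, part (a) applies with $\nu=1/(320\kappa^8)$.*

A model can thus stay near its training curve forever while containing no information about the system beyond its power spectrum.

### 3.4. Practical Considerations

The quantity in Lemma 2 can be computed from the output of a streaming SVD. Take $\sqrt{s_j}=f_j^*Zf_j$ for $|j|<K/3$, and $s_j=0$ otherwise. Then
$$\|Z-Z_0\|_F^2=\|\Sigma\|_F^2-\sum_js_j,$$
which requires only the Fourier transforms of the $r$ columns of $W$.

Dividing the data by $\sqrt n$ replaces $\gamma_p$ by $\gamma_p/n^p$. The weights selected for the channel flow in [4] become $\gamma_1\approx1.9$ and $\gamma_2\approx0.05$. They are therefore of moderate size in the scaling of Theorem 2. We have not measured $\zeta$ or $\varepsilon_0$ for that data set.

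Problem (1) uses the full Kronecker product, as written in [4]. An implementation with distinct monomials is equivalent if its mixed monomials are weighted by $\sqrt2$.

## 4. Examples

Let $c_l=\mathsf c(lh)$ for one of the functions $\mathsf c$ in Table 1, and let $\tilde{\mathsf c}$ denote the continuous Fourier transform. Put $\theta=h\Omega$, $\lambda=\lambda'/h$ and $\gamma_2=\gamma/h$, with $\rho$ fixed. By Poisson summation, $hS(h\Omega)-\tilde{\mathsf c}(\Omega)\to0$ uniformly on $|\Omega|\le\pi/h$.

Let $K\to\infty$, then $h\to0$, then $\lambda'\to0$. The Riemann sums $hq_j$ converge to the transform of $\mathsf c^2$, and $\omega_j/h\to\Omega$. In physical time, the coefficients of (3) therefore converge pointwise to those of (4) with
$$m(\Omega)=\frac{\tilde{\mathsf c}(\Omega)}{\gamma+\rho\,\tilde{\mathsf c}(\Omega)+\widetilde{\mathsf c^2}(\Omega)} .$$
At $\gamma=0$ we have $M(\rho\mathsf c+\mathsf c^2)=\mathsf c$. Hence the autocovariance itself, $u=\mathsf c(\tau-t)$, is a solitary wave.

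**Table 1.** Limiting equations at $\gamma=0$. The first row also takes $\rho\to0$.

| $\mathsf c(\tau)$ | $\widetilde{\mathsf c^2}/\tilde{\mathsf c}$ | Equation (4) | Name |
|---|---|---|---|
| $e^{-\lvert\tau\rvert}$ | $\dfrac{2(1+\Omega^2)}{4+\Omega^2}$ | $u_t-u_{t\tau\tau}+4uu_\tau=3u_\tau u_{\tau\tau}+uu_{\tau\tau\tau}$ | Degasperis–Procesi [19] |
| $\operatorname{sech}^2\tau$ | $\dfrac{4+\Omega^2}6$ | $(\rho+\frac23)u_t-\frac16u_{t\tau\tau}+(\rho u+u^2)_\tau=0$ | Benjamin–Bona–Mahony [20] |
| $\dfrac1{1+\tau^2}$ | $\dfrac{1+\lvert\Omega\rvert}2$ | $(\rho+\frac12)u_t+\frac12\lvert\partial_\tau\rvert u_t+(\rho u+u^2)_\tau=0$ | regularized Benjamin–Ono |

The first row uses the transform $2a/(a^2+\Omega^2)$ of $e^{-a|\tau|}$. The second uses $\mathsf c''=4\mathsf c-6\mathsf c^2$. The third uses $\tilde{\mathsf c}=\pi e^{-|\Omega|}$ and $\widetilde{\mathsf c^2}=\frac\pi2(1+|\Omega|)e^{-|\Omega|}$.

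The first row describes many independent Ornstein–Uhlenbeck processes. From this linear, noise-driven system, OpInf produces in the limit an integrable shallow-water equation. The training data become its peaked solitary wave, whose stability was studied by Lin and Liu [21] using the continuum versions of $Q$ and $H$.

## 5. Conclusion

On one stationary trajectory in a sufficiently large domain, quadratic OpInf learns a conservative wave equation determined by the power spectrum and the method's parameters. In this equation, boundedness and persistent amplitude are automatic, and stability of the training curve can follow from the shape of the spectrum alone. These properties are therefore not evidence that the true nonlinearity has been identified.

The results have three limitations. Estimate (6) is an average over starting snapshots and is informative only up to times of order $\log(1/\varepsilon)$, so it does not control a run across a whole nonperiodic record. Theorems 1 and 3 hold for all time, but they apply to the learned model itself only in the circulant case. Section 4 establishes convergence of coefficients, not of solutions. Whether a particular simulation, including that of [4], lies in this regime is an empirical question, for which Section 3.4 provides a test.

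## Appendix A. Proof of the Kernel Form and Conservation Laws

**Proof of Lemma 1.** Let $D=[\mathbf 1,\hat X^\top,(\hat X\odot\hat X)^\top]$ and $\Gamma=\operatorname{diag}(\gamma_0,\gamma_1I,\gamma_2I)$. The identity
$$D(D^\top D+\Gamma)^{-1}=(I+D\Gamma^{-1}D^\top)^{-1}D\Gamma^{-1}$$
applies to the normal equations of (1). Since $\hat X^\top\hat X=Z^2$ and $(\hat X\odot\hat X)^\top(\hat X\odot\hat X)=Z^2\circ Z^2$, it gives $[\hat a_0,\hat A_1,\hat A_2]=\hat X\Delta RD\Gamma^{-1}$. Now use $W\hat X=Z$ and $(W\otimes W)(\hat X\odot\hat X)=Z\odot Z$. ∎

**Proof of Theorem 1.** Equation (3) is $\dot u=\Delta_0M\nabla H(u)$, and $\Delta_0M$ is constant and skew-symmetric. Hence $H$ is conserved, and the divergence $\operatorname{tr}(\Delta_0M\nabla^2H)$ vanishes.

In the derivative of $Q$, the term containing $\rho$ is purely imaginary and drops out. This leaves
$$\dot Q=\frac1{K^2}\operatorname{Re}\sum_{\substack{j_1,j_2,j_3\in\mathcal B\\ j_1+j_2+j_3\equiv0}}i\theta_{j_1}\tilde u_{j_1}\tilde u_{j_2}\tilde u_{j_3}.$$
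Admissibility gives $|j_1+j_2+j_3|<K$, so each congruence is an equality. Symmetrizing replaces $\theta_{j_1}$ by $(\theta_{j_1}+\theta_{j_2}+\theta_{j_3})/3=0$. Thus $\dot Q=0$.

Finally, $\tilde u_j=\sqrt{s_j}\,\tilde z_j$ gives
$$2Q=\frac1K\sum_{j\in\mathcal B}\frac{\theta_j}{\omega_j}(\gamma_2+\rho s_j+q_j)|\tilde z_j|^2 .$$
As $q_j\le\Lambda^2$, this lies between $\gamma_2\|z\|_2^2$ and $3b\gamma_2\|z\|_2^2$. The bounds and global existence follow. ∎

## Appendix B. Proof of the Universality Results

### B.1. Proof of Lemma 2

For any matrix $Y$, we have $(Y\odot Y)v=\operatorname{vec}(Y\operatorname{diag}(v)Y^\top)$. Consequently
$$\|Y\odot Y\|_2\le\|Y\|_2\max_k\|Ye_k\|_2 . \tag{B.1}$$

*Bounding the linear and quadratic operators.* Put $\mathcal E=\|Z-Z_0\|_F$. By (B.1), both $Z\odot Z$ and $Z_0\odot Z_0$ have spectral norm at most $\Lambda$. Comparing columns gives
$$\|Z\odot Z-Z_0\odot Z_0\|_F\le2\sqrt\Lambda\,\mathcal E .$$
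Let $B=I+\gamma_1^{-1}Z^2+\gamma_2^{-1}(Z\odot Z)^\top(Z\odot Z)$, and define $B_0$ likewise from $Z_0$. Both lie between $I$ and $bI$, so
$$\|B^{-1}-B_0^{-1}\|_F\le\|B-B_0\|_F\le C\mathcal E .$$
The matrix $B^{-1}-R$ has rank one and lies between $0$ and $I$. Hence $\|R-B_0^{-1}\|_F\le1+C\mathcal E$.

Because $\gamma_0$ drops out of the reference model,
$$A_1^0=\gamma_1^{-1}Z_0\Delta_0B_0^{-1}Z_0,\qquad A_2^0=\gamma_2^{-1}Z_0\Delta_0B_0^{-1}(Z_0\odot Z_0)^\top. \tag{B.2}$$
Every factor of $A_p$ in (2), and of $A_p^0$ in (B.2), has spectral norm at most $C$. Replacing the factors one at a time gives $\|A_p-A_p^0\|_F\le C(1+\mathcal E)=C\varepsilon_0\sqrt K$.

*Bounding the constant term.* The Sherman–Morrison formula gives
$$\gamma_0^{-1}R\mathbf 1=\frac{B^{-1}\mathbf 1}{\gamma_0+\mathbf 1^\top B^{-1}\mathbf 1}.$$
Its norm is at most $\sqrt K/(K/b)$. Thus $\|a_0\|_2\le C/\sqrt K$.

*Bounding the trajectories.* Let $Y(t)=[y^1(t),\dots,y^K(t)]$. By Theorem 1, its columns have norm at most $\sqrt{3b\Lambda}$. Since $\dot Y=A_1^0Y+A_2^0(Y\odot Y)$, inequality (B.1) and Gronwall's lemma give
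$$\|Y(t)\|_2+\|Y(t)\odot Y(t)\|_2\le Ce^{Ct}.$$
The vectors $F(y^k)-F_0(y^k)$ are the columns of
$$E(t)=a_0\mathbf 1^\top+(A_1-A_1^0)Y+(A_2-A_2^0)(Y\odot Y),$$
so $\|E(t)\|_F\le Ce^{Ct}\varepsilon_0\sqrt K$.

The field $F$ is $C$-Lipschitz on the ball of radius $\sqrt{3b\Lambda}+1$. Apply Gronwall's lemma up to the first time that $\|z^k-y^k\|_2$ reaches one. This yields
$$d_k(t_*)\le e^{Ct_*}\Big(\|(Z-Z_0)e_k\|_2+\int_0^{t_*}\|E(t)e_k\|_2\,dt\Big).$$
Taking the $\ell^2$ norm over $k$ and using Minkowski's inequality completes the proof. ∎

### B.2. Proof of Theorem 2

Let $G$ be the Gram matrix of the data used, centered or not. Write $S_j=S(\theta_j)$ and $\Lambda=1+\max S$. Since $\|T\|_2\le\max S$, we have $\|G\|_2\le\Lambda$.

*Fourier vectors are approximate eigenvectors.* The $a$th entry of $(S_jI-T)f_j$ is
$$K^{-1/2}\sum_{k\in\mathbb Z\setminus[1,K]}c_{a-k}e^{ik\theta_j}.$$
Its modulus is at most $CK^{-1/2}\big(a^{-1}+(K+1-a)^{-1}\big)$. Therefore
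$$\|(G-S_jI)f_j\|_2\le\zeta+CK^{-1/2}\le C\varepsilon^2\qquad(j\ne0). \tag{B.3}$$
This also holds for centered data, because the centering projector has norm one and fixes $f_j$ for $j\neq0$.

*Bounding the effect of truncation.* Let $g(x)=\sqrt x$ for $x>\lambda$, and $g(x)=0$ otherwise. Then $Z=g(G)$ and $Z_0f_j=g(S_j)f_j$. For $x,y\in[0,\Lambda]$,
$$|g(x)-g(y)|\le\sqrt\Lambda\,\min\Big\{1,\frac{|x-y|}{|y-\lambda|}\Big\},$$
where the minimum is one if $y=\lambda$. Indeed, if $x$ and $y$ lie on opposite sides of $\lambda$, then $|x-y|\ge|y-\lambda|$. If both exceed $\lambda$, then $|\sqrt x-\sqrt y|\le\sqrt y\,|x-y|/y$. If neither does, the left side is zero.

Expanding $f_j$ in eigenvectors of $G$ and using (B.3) gives
$$\|Z-Z_0\|_F^2\le\Lambda+C\sum_{j\ne0}\min\Big\{1,\frac{\varepsilon^4}{(S_j-\lambda)^2}\Big\}.$$
By Assumption 1, the set $\{S=\lambda\}$ is finite and nonempty, and $|S(\theta)-\lambda|$ is at least a constant times the distance to it. Group the nodes $\theta_j$ by this distance, in steps of $2\pi/K$. Each group has boundedly many nodes, so
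$$\|Z-Z_0\|_F^2\le C+C\sum_{l\ge1}\min\{1,K^2\varepsilon^4/l^2\}\le CK\varepsilon^2,$$
where we used $K\varepsilon^2\ge1$. Thus $\varepsilon_0\le C\varepsilon$.

*Completing the proof.* From (B.2),
$$\|A_1^0\|_F^2=\rho^2\sum_{j\in\mathcal B}\omega_j^2m_j^2,\qquad \|A_2^0\|_F^2=\sum_{j\in\mathcal B}\frac{\omega_j^2s_jq_j}{(\gamma_2+\rho s_j+q_j)^2}.$$
Choose $\theta_*>0$ with $S>\lambda$ on $[-\theta_*,\theta_*]$. If $\theta_*/2\le\theta_j\le\theta_*$, then $s_j>\lambda$ and $\omega_j\ge\theta_*/6$. The terms $0\le l\le j$ in the definition of $q_j$ give $q_j\ge\lambda^2\theta_*/(4\pi)$. For large $K$, these indices make up a fixed positive fraction of all indices. Hence both sums are at least $K/C$. Lemma 2 now gives (5) and (6). ∎

### B.3. Proof of Propositions 1 and 2

**Proof of Proposition 1.** We use the matrix Bernstein inequality [22, Thm. 6.1.1]. For independent, centered, symmetric $K\times K$ matrices $Y_i$ with $\|Y_i\|_2\le a$ and $v=\|\sum_i\mathbb EY_i^2\|_2$, it states that
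$$\mathbb E\Big\|\sum_iY_i\Big\|_2\le\sqrt{2v\log(2K)}+\frac a3\log(2K).$$
In a class of size $N'\ge N$, take $Y_i=(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)/N'$. Both matrices in the difference lie between $0$ and $KI$, so we may take $a=K/N'$. Also
$$\mathbb E(\xi_i\xi_i^\top)^2\preceq K\,\mathbb E\xi_i\xi_i^\top\preceq K\bar SI,$$
so $v\le K\bar S/N'$. The matrix $X^\top X-T$ is a convex combination of the class sums, and the claim follows. ∎

**Proof of Proposition 2.** The symmetric Toeplitz matrix $T$ and the centering projector commute with $J$. Hence so do $G$, $Z=g(G)$, $Z^2\circ Z^2$ and $R$. The stencils satisfy $J\Delta J=-\Delta$. By Lemma 1,
$$F(z)=Z\Delta R\big(\gamma_0^{-1}\mathbf 1+\gamma_1^{-1}Zz+\gamma_2^{-1}(Zz)^2\big),$$
so $F(Jz)=-JF(z)$.

The reduced space, which is the range of $Z$, is invariant under $J$. Its flow satisfies $\Phi_tJ\Phi_tz=Jz$ whenever $\Phi_tz$ exists. Suppose $\Phi_t$ maps a closed centered ball into a smaller one, and take $z$ on its boundary. Then $J\Phi_tz$ lies in the ball, but its image $Jz$ lies on the boundary. This is a contradiction. ∎

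## Appendix C. Proof of Theorem 3

### C.1. The Stability Criterion

Identify a real vector $v$ whose spectrum lies in $\mathcal B$ with the function $\tilde v_j/s_j$ in $L^2(\pi)$. Write $\langle\cdot,\cdot\rangle$ for the resulting real inner product, whose norm is $\|\cdot\|_*$. Then $\phi$ corresponds to $1$, and the tangent $\partial_\tau\phi^\tau|_{\tau=0}$ corresponds to $-i\theta$. Let $\Psi$ and $\mathsf D$ be multiplication by $\psi_j$ and $\delta_j$.

Put $\mathcal N=K^{-1}\sum_js_jq_j$ and $\mathcal T(u,v,w)=\mathcal N^{-1}\sum_ku_kv_kw_k$. Parseval's identity gives $\mathcal T(\phi,v,w)=\langle Pv,w\rangle$. By Theorem 1, the following quantities are conserved:
$$\mathcal Q:=\frac Q{\mathcal N}=\tfrac12\langle(\Psi+\mathsf D)u,u\rangle,\qquad \mathcal L:=\frac{Q-H}{\mathcal N}=\tfrac12\langle(I+\mathsf D)u,u\rangle-\tfrac13\mathcal T(u,u,u).$$
They are invariant under real shifts, since only triples with $j_1+j_2+j_3=0$ contribute to $\mathcal T$.

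*Bounding the cubic term.* Let $s_{\min}$ and $s_{\max}$ be the extreme values of $s$ on $\mathcal B$. For $0\le j\le L$, the sum defining $q_j$ has a nonzero term for every $0\le l\le L$. By evenness,
$$s_{\min}\phi_0/2\le q_j\le s_{\max}\phi_0\qquad(j\in\mathcal B). \tag{C.1}$$
It follows that
$$\frac1{\kappa\phi_0}\le\frac{s_j}{q_j}\le\frac{2\kappa}{\phi_0},\qquad \frac1K\sum_{j\in\mathcal B}\frac{s_j}{q_j}\le\frac2{s_{\min}},\qquad \mathcal N\le s_{\max}\phi_0^2 .$$
Parseval's identity gives $\sum_kv_k^2\le2\kappa\mathcal N\|v\|_*^2/\phi_0$. The Cauchy–Schwarz inequality gives $\max_k|v_k|\le\sqrt{2\kappa}\,\phi_0\|v\|_*$. Hence
$$|\mathcal T(v,v,v)|\le(2\kappa)^{3/2}\|v\|_*^3 . \tag{C.2}$$
The mean $\bar\psi$ of $\psi$ under $\pi$ satisfies $\bar\psi\ge1$ and $\max_j\psi_j\le2\kappa^2\bar\psi$.

*Using the conserved quantities.* Constants now depend only on $\kappa$ and $\nu$. Let $\eta=d(0)+\delta\le1$, and consider a time at which $d=d(t)\le1$. Choose a minimizing $\tau$ and put $v=u^{-\tau}-\phi$. Then $\|v\|_*=d$, and $v$ is orthogonal to $\theta$. Expanding at $\phi$ gives
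$$\mathcal L(u)-\mathcal L(\phi)=\tfrac12\langle(I-2P)v,v\rangle+\langle\mathsf D\phi,v\rangle+\tfrac12\langle\mathsf Dv,v\rangle-\tfrac13\mathcal T(v,v,v),$$
$$\mathcal Q(u)-\mathcal Q(\phi)=\langle(\Psi+\mathsf D)\phi,v\rangle+\tfrac12\langle(\Psi+\mathsf D)v,v\rangle .$$
At time zero these differences are $O(\eta^2)$ and $O(\bar\psi\eta)$, respectively. Write $\mathcal R=\eta^2+\eta d+d^3$. Conservation and (C.2) yield
$$\langle(I-2P)v,v\rangle\le C\mathcal R,\qquad |\langle\Psi\phi,v\rangle|\le C\bar\psi(\eta+d^2). \tag{C.3}$$

*Completing the proof.* Write $v=a\phi+w$, with $w$ orthogonal to $1$ and $\theta$. Then
$$\langle\Psi\phi,v\rangle=a\bar\psi+\langle(\Psi-\bar\psi)\phi,w\rangle,$$
so (C.3) gives $|a|\le\chi\|w\|_*+C(\eta+d^2)$. Since $\mu\ge-1$, the hypothesis implies $\chi^2\le3$. Therefore $a^2\le\chi^2\|w\|_*^2+C\mathcal R$, and
$$\langle(I-2P)v,v\rangle\ge-a^2+(1-2\mu)\|w\|_*^2\ge\nu\|w\|_*^2-C\mathcal R .$$
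Together with (C.3), this gives $d^2=a^2+\|w\|_*^2\le C_1\mathcal R$ for some $C_1\ge1$.

If $d\le1/(2C_1)$, the cubic term can be absorbed, and we obtain $d\le4C_1\eta$. If $\eta<1/(8C_1^2)$, the continuous function $d(t)$ starts below $1/(2C_1)$ and so can never reach it. Part (a) follows with $C_*=9C_1^2$. ∎

### C.2. The Spectral Gap for Log-Concave Spectra

Let $r=2L+1$. Every nonzero entry of $P$ is at least $1/(\kappa^2r)$.

*Differencing the kernel.* For $-L\le i<L$, put $(\nabla g)_i=g_{i+1}-g_i$ and $U_j(i)=\sum_{l>i}P_{jl}$. Summation by parts gives
$$\nabla Pg=\tfrac12\Pi\nabla g,\qquad \Pi_{ji}=2\big(U_{j+1}(i)-U_j(i)\big),\qquad -L\le i,j<L .$$
The identity $P\theta=\theta/2$ shows that the rows of $\Pi$ sum to one. Evenness of $s$ gives $\Pi_{-1-j,-1-i}=\Pi_{ji}$.

*Bounding its entries.* Let $0\le j<L$. Rows $j$ and $j+1$ of $P$ are supported on $[j-L,L]$ and $[j-L+1,L]$. On the smaller interval, $P_{j+1,l}/P_{jl}$ is proportional to $s_{j+1-l}/s_{j-l}$, which is nondecreasing in $l$ by log-concavity. Hence row $j+1$ stochastically dominates row $j$ conditioned on $l>j-L$. For $i\ge j-L$, this gives
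$$U_{j+1}(i)\ge\frac{U_j(i)}{1-P_{j,j-L}},\qquad\text{so}\qquad \Pi_{ji}\ge2P_{j,j-L}U_j(i)\ge\frac{2(L-i)}{\kappa^4r^2}. \tag{C.4}$$
For $i<j-L$ we have $\Pi_{ji}=0$. By symmetry, $\Pi$ is a stochastic matrix.

*Contraction in two steps.* Let $\ell=\lceil L/2\rceil$, $\mathcal I=\{-\ell,\dots,\ell-1\}$ and $\beta=2\ell/(\kappa^4r^2)$. Since $2\ell\le L+1$, inequality (C.4) and symmetry give $\Pi_{ji}\ge\beta$ for all $i,j\in\mathcal I$. They also show that every row of $\Pi$ has mass at least $\ell\beta$ on $\mathcal I$.

Thus $(\Pi^2)_{ji}\ge\ell\beta^2$ for every $j$ and every $i\in\mathcal I$. As $r\le5\ell$, all rows of $\Pi^2$ dominate a common measure of mass
$$\alpha=2\ell^2\beta^2\ge\frac8{625\kappa^8}.$$
Therefore $\Pi^2$ multiplies the oscillation $\max-\min$ of any real vector by at most $1-\alpha$.

*Completing the proof.* Let $g$ be a real eigenfunction for $\mu$ that is orthogonal to $1$ and $\theta$. It is not affine, so $\nabla g$ has positive oscillation. Since $\Pi^2\nabla g=4\mu^2\nabla g$, we get $4\mu^2\le1-\alpha$. Hence
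$$1-2\mu\ge\frac\alpha2\ge\frac1{160\kappa^8}.$$
Finally, $1\le\psi_j\le1+2\kappa\rho/\phi_0$, so $\chi\le\kappa\rho/\phi_0$. The stated bound on $\rho$ gives $\chi^2\le1/(324\kappa^8)$, and therefore $1-2\mu-\chi^2\ge1/(320\kappa^8)$. ∎

## References

[1] B. Peherstorfer, K. Willcox, Data-driven operator inference for nonintrusive projection-based model reduction, Comput. Methods Appl. Mech. Engrg. 306 (2016).

[2] S. A. McQuarrie, C. Huang, K. Willcox, Data-driven reduced-order models via regularised operator inference for a single-injector combustion process, J. R. Soc. N. Z. 51 (2021).

[3] B. Peherstorfer, Sampling low-dimensional Markovian dynamics for pre-asymptotically recovering reduced models from data with operator inference, arXiv:1908.11233.

[4] T. Koike, P. Mohan, M. T. Henry de Frahan, J. Bessac, E. Qian, Streaming operator inference for model reduction of large-scale dynamical systems, arXiv:2601.12161.

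[5] J. M. Antognini, J. Sohl-Dickstein, PCA of high dimensional random walks with comparison to neural network training, arXiv:1806.08805.

[6] M. Shinn, Phantom oscillations in principal component analysis, Proc. Natl. Acad. Sci. USA 120 (2023).

[7] R. M. Gray, Toeplitz and circulant matrices: a review, Found. Trends Commun. Inf. Theory 2 (2006).

[8] K. K. Chen, J. H. Tu, C. W. Rowley, Variants of dynamic mode decomposition: boundary condition, Koopman, and Fourier analyses, J. Nonlinear Sci. 22 (2012).

[9] H. Sharma, Z. Wang, B. Kramer, Hamiltonian operator inference: physics-preserving learning of reduced-order models for canonical Hamiltonian systems, Physica D 431 (2022).

[10] P. J. Baddoo, B. Herrmann, B. J. McKeon, S. L. Brunton, Kernel learning for robust dynamic mode decomposition: linear and nonlinear disambiguation optimization, arXiv:2106.01510.

[11] D. J. Amit, H. Gutfreund, H. Sompolinsky, Spin-glass models of neural networks, Phys. Rev. A 32 (1985).

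[12] K. Zhang, Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory, J. Neurosci. 16 (1996).

[13] T. B. Benjamin, The stability of solitary waves, Proc. R. Soc. Lond. A 328 (1972).

[14] M. Grillakis, J. Shatah, W. Strauss, Stability theory of solitary waves in the presence of symmetry, I, J. Funct. Anal. 74 (1987).

[15] J. P. Albert, Positivity properties and stability of solitary-wave solutions of model equations for long waves, Comm. Partial Differential Equations 17 (1992).

[16] J. Angulo Pava, F. Natali, Positivity properties of the Fourier transform and the stability of periodic travelling-wave solutions, SIAM J. Math. Anal. 40 (2008).

[17] B. Efron, Increasing properties of Pólya frequency functions, Ann. Math. Statist. 36 (1965).

[18] S. A. Orszag, On the elimination of aliasing in finite-difference schemes by filtering high-wavenumber components, J. Atmos. Sci. 28 (1971).

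[19] A. Degasperis, D. D. Holm, A. N. W. Hone, A new integrable equation with peakon solutions, Theoret. Math. Phys. 133 (2002).

[20] T. B. Benjamin, J. L. Bona, J. J. Mahony, Model equations for long waves in nonlinear dispersive systems, Philos. Trans. R. Soc. Lond. A 272 (1972).

[21] Z. Lin, Y. Liu, Stability of peakons for the Degasperis–Procesi equation, Comm. Pure Appl. Math. 62 (2009).

[22] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).
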